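# How Far Can New Mistakes Undo Old Ones? Sharp Bounds for Markets with Mutually Beneficial Add-Ons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Antler and Spiegler (2024) state that when hidden product features benefit both sides of a competitive market and rational consumers are present, adding cognitive types weakly lowers social surplus. I show that this is false, and determine how much of it survives under their assumptions. Starting from $k$ coarse types, an expansion leaves at least the fraction $\min\{1,3/k\}$ of the welfare loss, and this constant is sharp. Monotonicity from at most three types is the only restriction on strict welfare rankings of populations of single-variable types. For the expected price, I obtain the sharp constant for every family of coarse types. With chain-shaped causal models, every strict welfare ranking that puts rational expectations first can occur.

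## 1 Introduction

A recurring lesson of welfare economics is that one distortion can offset another (Lipsey and Lancaster (1956)). Competitive markets with diversely mistaken buyers look like an exception. When the most optimistic buyers set the price, a new kind of mistake can only add a bid. In Eyster and Piccione (2013), more theories mean higher asset prices. In the basic model of Antler and Spiegler (2024), henceforth AS, more cognitive types mean weakly higher prices in every state.

AS also study a variant in which the product's hidden feature benefits both the firm and the consumer. Trade is then excessive even under rational expectations, and high prices make matters worse. Their Proposition 7 states that if rational consumers are present, every expansion of the set of cognitive types weakly lowers social surplus. (I refer throughout to the September 2024 arXiv version, and make no claim about later drafts.) Their argument is valid when the initial population is fully rational, but the general statement is false.

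The reason is that a higher price attracts firms of lower quality. Suppose a new type bids up the price in a good state. Quality in that state falls. Every incumbent type who confuses that state with a worse one becomes less optimistic, and so overpays less in the worse one. The harm is incurred once, whereas the relief reaches each such incumbent separately.

This paper finds the limits of this effect. I keep AS's homogeneous-preference limit and their parameter range, and I assume that rational consumers are present.

First, the relief obtained through any one coarse incumbent is at most one third of the harm. Hence AS's conclusion holds whenever there are at most three coarse incumbents, however many types enter. With $k\ge4$ incumbents, a single entrant can reduce the welfare loss to nearly $3/k$ of its initial level, and no set of entrants can go below that fraction.

Second, there are no further ordinal restrictions. Take any number of types, each attending to its own state variable, and rank all the populations that can be formed from them, without ties. Some market generates this welfare ranking if and only if every population of at most three types is ranked above its expansions.

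Third, it matters whether the incumbents' models are nested. For every family of coarse types, I determine exactly how far entry can lower the expected price premium. The expected price is guaranteed not to fall precisely when a graph associated with the family satisfies Shearer's condition, known from the Lovász local lemma, at probability $1/3$.

Finally, the three-type guarantee is specific to coarse beliefs. With the chain-shaped causal models that AS consider, one incumbent suffices for a reversal. Indeed, every strict ranking with the fully rational population on top is possible.

## 2 The Model

The model is that of Section 4 in AS.

*Supply*

A *market* consists of a finite state space $\Theta=\Theta_1\times\dots\times\Theta_n$, a full-support distribution $\mu$, and a one-to-one function $S$ on $\Theta$. There is a unit mass of firms, with types $\pi\sim U[0,1]$. Production costs $c$, and consumers value the bare product at $v^*$. A sale by a type-$\pi$ firm in state $\theta$ gives each party an additional payoff $\pi S(\theta)$, called *quality*.

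Normalize $c-v^*=1$. AS's parameter restriction, their condition (16), becomes
$$\tfrac23<S(\theta)<1\quad\text{for every }\theta .$$
At the price $v^*+m$, the active firms are those above $\pi^*=(1-m)/S$. Their average quality is $q=(S+1-m)/2$.

*Demand*

A *coarse type* is a set $M$ of state variables. Its *cells* are the events on which $\theta_M$ is constant, and its quality forecast is $E_Mq=E[q\mid\theta_M]$. A *population* $\mathcal M$ is a set of such types. A rational type, whose forecast is $q$, is always present and is not listed in $\mathcal M$.

When $\mathcal M'\supseteq\mathcal M$, I call $\mathcal M'$ an *expansion*, the members of $\mathcal M$ *incumbents*, and the added types *entrants*.

*Equilibrium*

In the homogeneous-preference limit, the highest forecast sets the price. Equilibrium is given by AS's equation (15):
$$2q+m=S+1,\qquad m=\max\Big\{q,\ \max_{M\in\mathcal M}E_Mq\Big\}.\tag{1}$$
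This describes $q$ as the fixed point of a sup-norm contraction with modulus $1/2$. The solution is therefore unique and continuous in $S$. As in AS's examples, limit prices may coincide across states.

### 2.1 Rational Expectations Benchmark

With only rational consumers, $q=m=r$, where $r=(S+1)/3$. In general, define the *distortion* $d=r-q$, so that $m=r+2d$. Since $q\le m\le\max_\theta q(\theta)$, we have $d\ge0$ and
$$\tfrac12<q\le r\le m<\tfrac23,\qquad r>\tfrac59 .\tag{2}$$
In particular, $\pi^*\in(0,1)$, so the equilibrium is interior. I will verify equilibria with the following restatement of (1).

**Equilibrium test.** A function $d\ge0$ is the equilibrium distortion if and only if no type's forecast of $r-d$ ever exceeds $r+2d$, and some type's forecast equals $r+2d$ in each state where $d>0$.

Social surplus in a state is $(1-\pi^*)(2q-1)=2(S-q)(2q-1)/S$. It falls short of its rational-expectations level by
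$$\ell(S,d)=\frac{\frac23(2S-1)d+4d^2}{S}.$$
This function is increasing and convex in $d\ge0$. Its derivative is
$$w=\frac{2(2m-1)}{S}.\tag{3}$$
The population's *welfare loss* and expected *price premium* are
$$L(\mathcal M)=E\,\ell(S,d),\qquad \Pi(\mathcal M)=E[m-r]=2Ed .$$
AS's Proposition 7 asserts that $L$ never falls when $\mathcal M$ expands.

### 2.2 Skeletons

It is convenient to build examples without insisting on full support or a one-to-one $S$. A *skeleton* is a finite set $\Omega$ with positive weights (proportional to probabilities), a function $S:\Omega\to(2/3,1)$, and a list of variables, each given by a partition of $\Omega$. Equation (1) and Section 2.1 apply to skeletons without change. Proofs not given in the text are in the Appendix.

**Lemma 1.** *For every skeleton there are markets, with one additional variable, in which $L$ and $\Pi$ are arbitrarily close to their skeleton values. This holds simultaneously for all populations based on the skeleton's variables, including populations of the chain types of Section 5.*

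I will often set $r=\frac35+\tau g$, for a fixed function $g$ and a small $\tau>0$. Forecasts are averages, so $d$ is proportional to $\tau$. We may therefore run the equilibrium test with $g$ in place of $r$, measuring $d$ in units of $\tau$. I call this a *small-shock* skeleton. As $\tau\to0$, $S\to4/5$, and $L/\Pi\to1/4$ for every population with $\Pi>0$.

## 3 Analysis

### 3.1 An Illustrative Example with Five State Variables

Let $\theta_1,\dots,\theta_5$ be independent binary variables, each equal to $1$ with probability $0.1$. Let $S=0.83$ in the state $H=(1,1,1,1,1)$, and $S=0.8$ elsewhere. Thus $r(H)=0.61$, and $r=0.6$ elsewhere. The incumbents are $\{1\},\{2\},\{3\},\{4\}$. The entrant is the more sophisticated type $\{1,2,3,4\}$.

Let $Z=(1,1,1,1,0)$, and let $B$ be the event that some but not all of the first four variables equal $1$. Then $\mu(Z)=0.00009$ and $\mu(B)=0.3438$.

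Before entry, $d=\delta$ on $B\cup\{Z\}$ and $d=0$ elsewhere, where
$$2\delta=10^{-6}-0.9999\,\delta .$$
The buyers in the distorted states are the incumbents whose variable equals $1$.

After entry, the entrant buys in $Z$. Now $d=z$ in $Z$, $d=\delta'$ on $B$, and $d=0$ elsewhere, where
$$2z=10^{-3}-0.9z,\qquad 2\delta'=10^{-6}-0.0009z-0.999\,\delta' .$$
The solutions are $\delta=0.01/29999$, $z=0.01/29$ and $\delta'=0.02/86971$. Both candidates pass the equilibrium test, because a cell that excludes $H$ yields a forecast of at most $0.6$, no forecast exceeds $0.61$, and $z>\delta'$.

Since $\ell(0.8,d)=d/2+5d^2$, the welfare loss is about $5.73\cdot10^{-8}$ before entry and $5.51\cdot10^{-8}$ after it. Both numbers are small because $H$ is rare, but entry removes almost four percent of the loss. The inequality survives a small perturbation that makes $S$ one-to-one, so it contradicts AS's Proposition 7.

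Their proof deduces from their Proposition 6 that an expansion raises the price in every state. However, that proposition only compares a population with the rational benchmark. In the example, the price falls throughout $B$.

### 3.2 Characterization Results

Fix a population $\mathcal M$ and an expansion $\mathcal M'$. Primes denote the equilibrium after entry, and $w$ is always evaluated before entry. Let $x=d'-d$, with positive and negative parts $x^+$ and $x^-$.

If $x(\theta)<0$, then $d(\theta)>0$, so some incumbent $M$ has $E_Mq=m$ at $\theta$. Assign $\theta$ to one such incumbent. This splits $\{x<0\}$ into disjoint sets $N_M$. On $N_M$ we have $2x=m'-m\ge E_Mq'-E_Mq=-E_Mx$. That is,
$$2x^-\le E_Mx\quad\text{on }N_M.\tag{4}$$

Write $\ell=\ell(S,d)$ and $\ell'=\ell(S,d')$. By convexity, $(\ell-\ell')^+\le wx^-$ and $(\ell'-\ell)^+\ge wx^+$. Adding the common non-negative term $\min\{\ell,\ell'\}$ gives, for any $\kappa\ge0$,
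$$E[wx^-]\le\kappa E[wx^+]\quad\Longrightarrow\quad L(\mathcal M)\le\max\{1,\kappa\}L(\mathcal M').\tag{5}$$

**Proposition 1.** *(i) If $\mathcal M$ consists of $k\ge1$ coarse types, then in every market and for every expansion $\mathcal M'$,*
$$L(\mathcal M')\ge\min\{1,3/k\}\,L(\mathcal M).$$
*(ii) For every $k\ge4$, there are markets with $k$ coarse incumbents and one coarse entrant in which $L(\mathcal M')/L(\mathcal M)$ is arbitrarily close to $3/k$.*

**Proof.** (i) Fix an incumbent $M$ and a cell $C$ of $M$ that meets $N_M$. Let $N=N_M\cap C$, and write $E_C$ for expectation conditional on $C$. Define
$$\lambda=E_Cq,\qquad b=\mu(N\mid C),\qquad t=\tfrac12E_Cx,\qquad \nu=E_C[x^-1_N].$$
By (4), $0<x^-\le t$ on $N$. Therefore
$$\nu\le bt,\qquad E_Cx^+\ge2t+\nu .\tag{6}$$

Next we compare welfare weights within $C$. We have $m\ge\lambda$ on $C$, with equality on $N$. In particular, $\lambda>5/9$. Let $w_0=2(2\lambda-1)/(3\lambda-1)$. Since $S=2q+m-1\le3m-1$, and $(2m-1)/(3m-1)$ increases in $m$, (3) gives $w\ge w_0$ on $C$. On $N$,
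$$\frac{w}{w_0}=\frac{3\lambda-1}{S}=1+\frac{2(\lambda-q)}{S}\le1+3(\lambda-q).$$
Because $\lambda$ is the mean of $q$ on $C$, (2) implies
$$E_C[(\lambda-q)1_N]=E_C[(q-\lambda)1_{C\setminus N}]\le\frac{1-b}{9}.$$
Combining these estimates with (6),
$$E_C[wx^-1_N]\le w_0\Big(\nu+\frac{(1-b)t}{3}\Big)\le\frac{w_0}{3}(\nu+2t)\le\frac13E_C[wx^+].$$
The middle step uses $2\nu+(1-b)t\le(1+b)t\le2t$. Averaging over cells and summing over incumbents yields $E[wx^-]\le\frac k3E[wx^+]$. Now apply (5).

(ii) Consider the following small-shock skeleton, which I call the *star*. States $Z$ and $H$ have weight $1$, and states $B_1,\dots,B_k$ have weight $R$ each. Let $g(Z)=1$, $g(H)=6$ and $g(B_i)=0$. Each type has its own variable. Incumbent $i$ pools $Z$ with $B_i$, the entrant pools $Z$ with $H$, and all other cells are singletons.

Before entry, $d$ vanishes at $Z$ and $H$, and $d(B_i)=1/(3R+2)$. This value solves $2d=(1-Rd)/(1+R)$, as the equilibrium test requires. The total weighted distortion is $kR/(3R+2)$.

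After entry, $d(Z)=1$ and $d=0$ elsewhere. Indeed, $g-d$ then vanishes outside $H$, so every incumbent forecasts zero there. The entrant's forecast at $Z$ is $3=g(Z)+2d(Z)$. The total weighted distortion is $1$.

Take $R$ large and $\tau$ small, and apply Lemma 1. ∎

In the star, the equilibrium after entry does not depend on which incumbents are present. This makes the star a building block for arbitrary comparative statics.

Consider the types $\{1\},\dots,\{K\}$, and identify a population with a set $A\subseteq\{1,\dots,K\}$. A market, which may have further variables, *generates* a strict linear order $\succ$ on populations if $A\succ A'$ implies $L(A)<L(A')$.

**Proposition 2.** *Some market generates $\succ$ if and only if $A\succ A'$ whenever $A\subsetneq A'$ and $|A|\le3$.*

For instance, let types enter one at a time. Each of the first four weakly lowers welfare. From the fifth onward, any prescribed finite sequence of rises and falls is possible.

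## 4 Nested Subjective Models

In the star, each incumbent obtains relief of nearly one third of the harm. Nested types interfere with one another. When a finer type stops overpaying, quality recovers within the coarser type's cell, which restores part of the coarser type's optimism.

The following index accounts for this. For a subfamily $\mathcal Q\subseteq\mathcal M$, define weights recursively, from larger sets to smaller ones:
$$a_M=\frac13\Big(1-\sum_{M'\in\mathcal Q,\ M'\supsetneq M}a_{M'}\Big),\qquad M\in\mathcal Q .\tag{7}$$
Call $\mathcal Q$ *admissible* if all its weights are positive. Let $\alpha(\mathcal M)$ be the largest total weight of an admissible subfamily. For $k$ pairwise non-nested types, $\alpha=k/3$. For $k$ nested types, $\alpha=1-(2/3)^k$.

**Proposition 3.** *Let $\mathcal M$ be any finite family of coarse types, and let $\alpha=\alpha(\mathcal M)$.*

*(i) In every market and for every expansion $\mathcal M'$,*
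$$\Pi(\mathcal M)\le\max\{1,\alpha\}\,\Pi(\mathcal M'),\qquad L(\mathcal M)\le\max\Big\{1,\ \alpha\frac{S^{\max}}{S^{\min}}\Big\}L(\mathcal M').$$

*(ii) Suppose $\alpha>1$. There are markets, with additional variables that the incumbents ignore, and expansions for which both $\Pi(\mathcal M')/\Pi(\mathcal M)$ and $L(\mathcal M')/L(\mathcal M)$ are arbitrarily close to $1/\alpha$, while $S^{\max}/S^{\min}$ is arbitrarily close to $1$. If $\emptyset\notin\mathcal M$, one entrant suffices.*

Thus $\alpha$ gives the exact constant for prices, and the exact constant for welfare in the limit of small shocks.

We can list the families with $\alpha\le1$. Let $\Gamma$ be the graph on $\mathcal M$ that links two types when neither contains the other. For $\mathcal Q\subseteq\mathcal M$, define
$$I(\mathcal Q)=\sum_{\mathcal C}\left(-\tfrac13\right)^{|\mathcal C|},$$
where $\mathcal C$ ranges over the nested subfamilies of $\mathcal Q$, including the empty one. These are the independent sets of $\Gamma$ contained in $\mathcal Q$.

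**Corollary 1.** *The following are equivalent.*

*(a) In no market does an expansion of $\mathcal M$ lower the expected price.*

*(b) $I(\mathcal Q)\ge0$ for every $\mathcal Q\subseteq\mathcal M$.*

*(c) Every connected component of $\Gamma$ has at most three vertices or is a path on four vertices.*

Condition (b) is the weak-inequality form of Shearer's (1985) condition at probability $1/3$. The family $\{1\},\{2\},\{1,2\},\{2,3\}$ satisfies it. The family $\{1\},\{1,2\},\{3\},\{3,4\}$ does not. Its index is $10/9$, so entry can remove nearly a tenth of its price premium, and no more.

## 5 Beliefs Based on Causal Chains

AS extend their model to consumers with subjective causal models, following Spiegler (2016). Their leading example is the chain $\phi\leftarrow\theta_i\rightarrow\theta_j\rightarrow q$, where $\phi$ denotes the price. This *chain type* forecasts $E\big[E[q\mid\theta_j]\mid\theta_i\big]$, and this forecast replaces $E_Mq$ in (1).

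Consider $K$ chain types, where type $i$ uses the variables $\theta_{2i-1}$ and $\theta_{2i}$. Again identify populations with subsets of $\{1,\dots,K\}$.

**Proposition 4.** *A strict linear order on these populations is generated by some market if and only if it ranks the fully rational population first.*

In particular, entry can raise welfare when there is only one non-rational incumbent. The proof of Proposition 1 used the fact that a coarse type makes the same bid in all the states that enter his forecast. Prices in those states are therefore at least as high as his bid, which makes further distortion there costly. A chain type's bid in an expensive state can depend on quality in a cheap state. Entry can then move distortion to a state where it does little harm.

A quantitative limit remains. By Lemma 1 in AS, a type whose causal model is a perfect directed acyclic graph forecasts $\beta q$, where $\beta$ is a transition matrix that leaves $\mu$ invariant. With $k\ge1$ such incumbents, (4) becomes $2x^-\le\beta x\le\beta x^+$, and so $Ex^-\le\frac k2Ex^+$. By (2), (3) and $S\le3m-1$, we have $\frac13<w<1$. Hence (5) gives $L(\mathcal M')\ge\frac{2}{3k}L(\mathcal M)$. I do not claim that this constant is sharp.

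## 6 Related Literature

The model, equation (1), and the comparison with rational expectations are due to AS. They also observe that adding a rational type to a population that lacks one can move prices in opposite directions in different states. The reversals here concern ex-ante welfare, with rational consumers present throughout. Excessive trade under favorable selection is familiar from de Meza and Webb (1987).

Coarse forecasts follow Jehiel (2005) and Eyster and Piccione (2013). Steiner and Stewart (2015) show how overlapping categories link prices across states. In these asset-pricing models, a high price in one state supports high prices in others. The feedback studied here has the opposite sign.

Several techniques have precedents. The star adapts the configuration that AS use to prove their Proposition 4. Related configurations are extremal for maximal inequalities on conditional expectations (Dubins and Pitman (1980), Cichomski and Osękowski (2022)). Those inequalities bound the highest forecast of a given random variable, whereas Propositions 1 and 3 compare two equilibria.

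The proof of Proposition 2 borrows from Kreps (1979) the idea of representing a ranking of sets by a positive combination of indicators of the form $1[A\subseteq T]$. These yield only monotone rankings, and the star supplies the missing sign. For the role of the polynomial $I$ in the local lemma, see Shearer (1985) and Scott and Sokal (2005).

## 7 Conclusion

When hidden features are mutually beneficial, rational expectations give the highest surplus among all the populations considered here. Among the other populations, a larger set of mistakes can be better. With many coarse incumbents, one additional mistaken type can remove almost the entire welfare loss. I end with two comments on scope.

*The number three*

The constant comes from uniform firm types. A unit fall in average quality accompanies a price rise of two units, so it opens a gap of three units between the buyer's forecast and the truth. All the results use this supply function and the homogeneous-preference limit.

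*What is not determined*

The welfare bound is exact for each number of coarse incumbents. For a particular family with large shocks, Proposition 3 determines it only up to a factor of at most $3/2$. The exact welfare constant for causal types also remains open.

## Appendix: Omitted Proofs

### Lemma 1

Add a variable that names the element of $\Omega$. This embeds $\Omega$ in the product $\Theta$ of the variables' ranges. Mix the skeleton's distribution with the uniform distribution on $\Theta$, giving the latter weight $\eta$. Choose a one-to-one $S_\eta:\Theta\to(2/3,1)$ within $\eta$ of $S$ on $\Omega$.

Cells that meet $\Omega$ have probability bounded away from zero. Hence, at states in $\Omega$, a conditional expectation of any $f:\Theta\to[0,1]$ is within $O(\eta)$ of its skeleton counterpart, uniformly in $f$. Applying this twice gives the same conclusion for chain forecasts.

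Let $q_\eta$ be the new equilibrium quality, and let $e=\max_\Omega|q_\eta-q|$. By (1) and (2), $2e\le e+O(\eta)$, so $e\to0$. States outside $\Omega$ have total probability at most $\eta$ and bounded distortions. Thus $L$ and $\Pi$ converge for each of the finitely many populations. ∎

### Proposition 2

Necessity follows from Proposition 1 and the fact that the fully rational population has zero loss.

For sufficiency, call a function on populations *attainable* if it has the form $\gamma_0-\gamma L(\cdot)$ for some skeleton, some real $\gamma_0$ and some $\gamma>0$. Positive combinations of attainable functions are attainable. To see this, take the disjoint union of the skeletons and let every variable reveal the component. Forecasts never cross components, so the loss is an average of the components' losses, with positive weights that we may choose freely.

*Step 1: Two building blocks.* For every $T$, the function $f_T^+(A)=1[A\subseteq T]$ is attainable. Take two states with different values of $S$. Let the types in $T$ distinguish them, and let all other types pool them. The loss is zero if $A\subseteq T$, and the same positive number otherwise.

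Call $T$ *free* if $|T|\ge4$. For every free $T$ there is an attainable $f_T^-$ such that
$$f_T^-(T)<0,\qquad f_T^-(A)=0\ \text{ whenever }A\not\subseteq T.\tag{8}$$
Take the star whose incumbents are the types in $T$, and give every type outside $T$ the entrant's partition. Every $A\not\subseteq T$ yields the star's post-entry loss $L^*$. For large $R$ and small $\tau$, $L(T)>L^*$. Set $f_T^-=L^*-L$.

*Step 2: Isolating a population.* Fix $T$ and start with $f_T^+$. Go through the free proper subsets $T'$ of $T$ in order of decreasing size. At each one, add a non-negative multiple of $f_{T'}^+$ or $f_{T'}^-$ that makes the value at $T'$ zero. This changes values only at subsets of $T'$, so it preserves the earlier steps.

We obtain an attainable function $u_T$ with $u_T(T)=1$. It vanishes at every other population, except possibly at proper subsets of $T$ that are not free. By hypothesis, those subsets are ranked above $T$.

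*Step 3: The ranking.* List the populations as $T_1\succ T_2\succ\cdots$. By Step 2, $u_{T_j}(T_i)=0$ for $j<i$. The attainable function $u=\sum_j\eta^ju_{T_j}$ therefore satisfies $u(T_i)=\eta^i+O(\eta^{i+1})$. For small $\eta>0$, it strictly decreases along the list, so the corresponding loss strictly increases. Lemma 1 preserves these finitely many strict inequalities. ∎

### Proposition 3

**Part (i).** Fix a real number $s$. Let $n_M=x^-1_{N_M\cap\{m>s\}}$, and let $U_M$ be the union of the cells of $M$ on which $n_M$ is not identically zero. On such a cell $m\ge E_Mq>s$, so $U_M\subseteq\{m>s\}$.

By (4), $E_Mx>0$ and $2n_M\le E_Mx$ throughout $U_M$. Since the sets $N_M$ are disjoint, $x\le x^+-n_M-\sum_{M'\supsetneq M}n_{M'}$. Consequently,
$$E_M\Big[3n_M+\sum_{M'\supsetneq M}n_{M'}\Big]\le E_Mx^+\quad\text{on }U_M.\tag{9}$$

Define random multipliers recursively, from smaller sets to larger ones:
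$$y_M=\frac13\,1_{U_M}\Big(1-\sum_{M'\subsetneq M}y_{M'}\Big)^+ .$$
By induction, $y_M$ is a function of $\theta_M$. Multiply (9) by $y_M$, take expectations, and sum over $M$. After regrouping,
$$E\sum_Mn_M\Big(3y_M+\sum_{M'\subsetneq M}y_{M'}\Big)\le E\Big[x^+\sum_My_M\Big].\tag{10}$$
The factor multiplying $n_M$ is at least $1$ on $U_M$, and $n_M$ vanishes elsewhere. Thus the left side is at least $E[x^-1_{m>s}]$.

I claim that $\sum_My_M\le\alpha$ in every state. Fix a state and let $\mathcal Q=\{M:y_M>0\}$. In this paragraph, all sums range over $\mathcal Q$. For $M\in\mathcal Q$ we have $3y_M+\sum_{M'\subsetneq M}y_{M'}=1$. Define $\hat a_M=\frac13(1-\sum_{M'\supsetneq M}\hat a_{M'})^+$, from larger sets to smaller ones. The support of $\hat a$ is admissible, with weights $\hat a$. Also, $3\hat a_M+\sum_{M'\supsetneq M}\hat a_{M'}\ge1$ for every $M\in\mathcal Q$. Therefore
$$\sum_My_M\le\sum_My_M\Big(3\hat a_M+\sum_{M'\supsetneq M}\hat a_{M'}\Big)=\sum_M\hat a_M\Big(3y_M+\sum_{M'\subsetneq M}y_{M'}\Big)=\sum_M\hat a_M\le\alpha .$$

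All multipliers vanish outside $\{m>s\}$. Hence (10) gives
$$E[x^-1_{m>s}]\le\alpha E[x^+1_{m>s}].\tag{11}$$
Taking $s=0$ yields $Ex^-\le\alpha Ex^+$. The price bound follows, because $d=\min\{d,d'\}+x^-$ and $d'=\min\{d,d'\}+x^+$.

Integrating (11) over $s>1/2$ yields $E[(2m-1)x^-]\le\alpha E[(2m-1)x^+]$. By (3), $E[wx^-]\le\alpha(S^{\max}/S^{\min})E[wx^+]$. Now apply (5).

**Part (ii).** Let the incumbents be subsets of $\{1,\dots,n\}$, and let $\mathcal Q$ be admissible with total weight $\alpha>1$. Then $\emptyset\notin\mathcal Q$, since otherwise (7) would make the total weight $1-2a_\emptyset<1$.

Construct a small-shock skeleton with the following states.

| State | Weight | $g$ |
|---|---|---|
| $Z_1,\dots,Z_J$ | $1$ each | $1$ |
| $H$ | $1$ | $6$ |
| $B_M$, for $M\in\mathcal Q$ | $W_M=R^{\,n+1-\lvert M\rvert}$ | $0$ |

Variable $i\le n$ pools all the $Z_j$ with those $B_M$ for which $i\in M$, and isolates every other state. A non-empty incumbent $M$ therefore has the cell
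$$C_M=\{Z_1,\dots,Z_J\}\cup\{B_{M'}:M'\in\mathcal Q,\ M'\supseteq M\},$$
and its other cells are singletons. There are $J$ entrants. Entrant $j$ uses a new variable that pools only $Z_j$ and $H$. Take $J=1$ if $\emptyset\notin\mathcal M$. Otherwise take $J>6/(\alpha-1)$.

*Before entry.* Let $d$ vanish at $H$ and at every $Z_j$. Set $d(B_M)=D_M/W_M$, where
$$\Big(1+\frac{2W(C_M)}{W_M}\Big)D_M=J-\sum_{M'\in\mathcal Q,\ M'\supsetneq M}D_{M'}$$
and $W(C_M)$ is the weight of $C_M$. This equation says that type $M$'s forecast at $B_M$ equals $2d(B_M)$. As $R\to\infty$, $W(C_M)/W_M\to1$. Hence $D_M\to Ja_M>0$.

It remains to check that no other forecast is too high when $R$ is large. Suppose $M\ne\emptyset$ and $B_{M'}\in C_M$. Then $C_M$ consists of $C_{M'}$, on which $g-d$ has the positive mean $2d(B_{M'})$, and possibly further states where $g-d<0$. So $M$'s forecast at $B_{M'}$ is at most $2d(B_{M'})$. Its forecast at $Z_j$ is at most $1$, and singleton cells pass the test automatically. If the type $\emptyset$ is present, its forecast has the sign of $6+J-\sum D_M$, which is negative for large $R$.

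Thus $d$ is the equilibrium distortion. Its weighted total tends to $\alpha J$.

*After entry.* Let $d(Z_j)=1$ and $d(H)=0$. Entrant $j$ then forecasts $3$ at $Z_j$, as required.

If $\emptyset\notin\mathcal M$, let $d(B_M)=0$. Every incumbent forecasts zero outside $H$, so the test is passed. The weighted total is $1$.

If $\emptyset\in\mathcal M$, let $d(B_M)=\delta=6/(2W+W_B)$, where $W$ is the weight of all states and $W_B$ is the weight of the states $B_M$. The type $\emptyset$ forecasts $(6-\delta W_B)/W=2\delta\le3$. The other incumbents' forecasts are non-positive outside $H$. The test is passed, and the weighted total is $J+\delta W_B\le J+2$.

In the first case, the ratio of price premia tends to $1/\alpha$ as $R\to\infty$. In the second, its limit superior is at most $(J+2)/(\alpha J)$, where $J$ may be arbitrarily large, and by part (i) the ratio is at least $1/\alpha$. Taking $\tau$ small and applying Lemma 1 completes the proof. ∎

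### Corollary 1

By Proposition 3, (a) is equivalent to $\alpha\le1$.

Induction on (7) shows that $-a_M$ is the sum of $(-1/3)^{|\mathcal C|}$ over the nested subfamilies $\mathcal C\subseteq\mathcal Q$ whose smallest member is $M$. Hence
$$\sum_{M\in\mathcal Q}a_M=1-I(\mathcal Q),\qquad a_M=\tfrac13I(\{M'\in\mathcal Q:M'\supsetneq M\}).$$
Thus (b) implies $\alpha\le1$. If (b) fails, take a minimal $\mathcal Q$ with $I(\mathcal Q)<0$. Its weights are non-negative by minimality, and their sum exceeds $1$. Deleting any zero weights leaves an admissible family, so $\alpha>1$.

To compare (b) and (c), note that $I$ is multiplicative over connected components. Its values on a vertex, an edge, a three-vertex path, a triangle and a four-vertex path are $\frac23,\frac13,\frac19,0$ and $0$. Since (c) passes to induced subgraphs, it implies (b).

Conversely, assume (b). A connected graph on four vertices, with $e_2$ independent pairs and $e_3$ independent triples, has $I=-\frac13+\frac{e_2}9-\frac{e_3}{27}$ and $e_2\le3$. This is non-negative only if $e_2=3$ and $e_3=0$, that is, only for the path. So every connected induced subgraph on four vertices is a path, and no vertex has three neighbors.

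A component with five or more vertices would then contain an induced five-vertex path or five-vertex cycle. These have $I=-\frac1{27}$ and $I=-\frac19$, contradicting (b). ∎

### Proposition 4

Necessity holds because $L\ge0$, with equality for the fully rational population.

For sufficiency, repeat the proof of Proposition 2, now calling every non-empty $T$ free. A chain whose two variables induce the same partition acts as a coarse type, so the functions $f_T^+$ remain attainable.

To obtain (8), it suffices to construct a skeleton with one chain incumbent and one coarse entrant that has two properties. The equilibrium with the entrant is the same whether or not the incumbent is present. Its loss is strictly below the loss with the incumbent alone. We can then make every type in $T$ a copy of the incumbent, and every other type a copy of the entrant.

*Step 1: The incumbent.* Take five states.

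| State | $Z$ | $Y$ | $B$ | $H$ | $H'$ |
|---|---|---|---|---|---|
| Weight | $1$ | $R$ | $R^2$ | $R$ | $R^3$ |
| $S$ | $0.68$ | $0.68$ | $0.68$ | $0.98$ | $0.98$ |
| $r$ | $0.56$ | $0.56$ | $0.56$ | $0.66$ | $0.66$ |

The incumbent's model is $\phi\leftarrow\theta_1\rightarrow\theta_2\rightarrow q$. The cells of $\theta_1$ are $\{B,H\},\{Z,Y\},\{H'\}$. The cells of $\theta_2$ are $\{Z,H\},\{B,H'\},\{Y\}$.

No forecast exceeds $0.66$, so states with $r=0.66$ are never distorted. Writing $\epsilon=1/(1+R)$, the incumbent's forecasts in the other states are
$$F(B)=\epsilon^2q(Z)+\epsilon(1-\epsilon)q(B)+0.66(1-\epsilon),$$
$$F(Z)=F(Y)=\epsilon^2q(Z)+0.66\,\epsilon(1-\epsilon)+(1-\epsilon)q(Y).$$
Let $d$ be the distortion with the incumbent alone. As $R\to\infty$, $m(B)\to0.66$. Also, $F(Z)\le0.56+0.1\epsilon$, so $m(Z)$ and $m(Y)$ tend to $0.56$. For large $R$ we have $d(Y)>0$, since $d(Y)=0$ would imply $F(Y)>0.56$.

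*Step 2: A less costly distortion.* Let $\sigma=\epsilon^2/(2+\epsilon(1-\epsilon))$. For small $t>0$, define
$$d'(Z)=d(Z)+t,\qquad d'(B)=d(B)-\sigma t,$$
and let $d'=d$ elsewhere. Put $q'=r-d'$ and $m'=r+2d'$.

Replacing $q$ with $q'$ changes $F(B)$ by $-\epsilon^2t+\epsilon(1-\epsilon)\sigma t=-2\sigma t$, and lowers $F(Z)=F(Y)$. Thus the incumbent's forecast of $q'$ nowhere exceeds $m'$.

The derivative of the total weighted loss with respect to $t$, at $t=0$, is $w(Z)-R^2\sigma w(B)$. As $R\to\infty$, $R^2\sigma\to\frac12$. By (3), the derivative tends to
$$\frac{0.24-\frac12\cdot0.64}{0.68}<0 .$$
Fix $R$ large and then $t$ small. The distortion $d'$ has a strictly lower loss than $d$, and $q'(X)<m'(X)<0.66$ for each $X\in\{Z,Y,B\}$.

*Step 3: The entrant.* For each $X\in\{Z,Y,B\}$, add a state $X^*$ with $r=0.66$ and zero distortion. Choose its weight so that the mean of $q'$ over $\{X,X^*\}$ equals $m'(X)$. The inequalities at the end of Step 2 make this possible.

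Both of the incumbent's variables isolate the new states, so the equilibrium with the incumbent alone is still $d$. The entrant pools each $X$ with $X^*$, and isolates $H$ and $H'$. By the equilibrium test, $d'$ is the equilibrium whenever the entrant is present, with or without the incumbent. This is the required skeleton. ∎
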